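# Causal Information Gain Is Almost Non-Negative on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal information gain measures how much an intervention on one variable reduces the entropy of another. It can be arbitrarily negative, and it violates the data processing inequality. We ask how much of this behaviour survives when the values of the intervened variable are randomly relabelled on their way to its children. For every structural causal model, the resulting mean gain is at least −1 bit. If the intervened variable has $k$ values, the sharp bound is $-\lambda_k=-\mathbb E[N\log N]$, where $N$ counts the fixed points of a random permutation of $k$ objects. We then determine, for every causal graph, the least possible mean of the conditional causal information gain. It is always $0$, $-\lambda_k$ or $-\log k$. Without conditioning, it is $0$ exactly when the causal effect is identifiable from the joint distribution of cause and target. Finally, for priors that draw the rows of each probability table independently, we characterize the graphs on which every target has non-negative expected gain, and we prove a data processing inequality that holds within five bits on all graphs.

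## 1. Introduction

Mutual information is used throughout machine learning to select features, grow decision trees and train representations. Two properties make it easy to interpret: it is never negative, and processing a variable cannot increase it. It does not, however, distinguish causation from confounding. For this reason Simoes et al. (2023) introduced causal information gain, which replaces conditioning by intervening. The quantity has since been used in an objective for learning causal representations (Simoes et al., 2024b).

Simoes et al. (2024a) showed that causal information gain obeys a chain rule but has neither of the two properties above. Their counterexamples pair particular values of the intervened variable $X$ with particular responses downstream. This leaves open whether the failures come from the causal structure or from an unlucky pairing.

We separate the two by averaging over the pairing. We keep the mechanisms of a model, insert a random permutation between $X$ and its children, and compute the mean gain. Our contributions are the following:

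- We prove that the mean gain is at least $-\lambda_k\ge -1$ bit, whatever the graph, the confounding and the size of the target. The bound is sharp for every $k$. It follows from a decoupling inequality for random permutations.
- We find the exact minimum of the mean conditional gain for every graph, target and conditioning set. This also determines when the data processing inequality holds on average.
- We study priors with independent, identically distributed table rows. Here the expected gain is non-negative for all such priors and all targets if and only if the graph has no "front-door cycle" at $X$. Data processing through a single node holds exactly on these graphs, and within five bits on all others.

Section 2 fixes the notation. Section 3 treats random relabelling, and Section 4 treats priors with independent rows. Sections 5 and 6 discuss earlier work and remaining questions. All proofs are in the appendices.

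## 2. Formal Setting

All variables have finite ranges, and $\log$ has base 2. We consider structural causal models (SCMs) with independent noise variables on a directed acyclic graph $G$. A mechanism may ignore some of its parents in $G$. Hidden confounders are included as nodes.

Every quantity below depends only on the *tables* $\theta_V(v\mid \mathrm{pa}_V)$, whose product is the joint distribution $p$. Every family of tables arises from some SCM. We fix a node $X$ with range $R_X=\mathbb Z_k$, where $k\ge2$. The symbols $Y$ and $Z$ denote disjoint sets of other nodes, and $Z$ may be empty.

### 2.1 Causal Entropy and Causal Information Gain

An *intervention protocol* $X'$ is an independent random variable with range $R_X$. We allow its distribution to be fixed in advance or to be a function of $p_X$, as in the choice $p_{X'}=p_X$.

**Definition 1 (Conditional Causal Entropy and Information Gain; Simoes et al., 2024a).**

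$$H_c(Y\mid Z,do(X\sim X')):=\sum_j p_{X'}(j)\,H_{p^{do(X=j)}}(Y\mid Z),$$

$$I_c(Y\mid Z,do(X\sim X')):=H(Y\mid Z)-H_c(Y\mid Z,do(X\sim X')).$$

For empty $Z$ these are the causal entropy and the causal information gain.

### 2.2 Graphical Notions

The *skeleton* of $G$ is the undirected graph obtained by forgetting edge directions. The graph $G_{\underline X}$ is $G$ without the edges leaving $X$. We use the standard properties of d-separation: it implies conditional independence, it satisfies the graphoid axioms (Pearl, 2009), and it is equivalent to separation in the moral graph of the ancestors of the nodes involved (Lauritzen et al., 1990).

**Definition 2 (Confounded Child).** Let $S$ be a set of nodes not containing $X$, and put $O=S\cup\{X\}$. A directed path is *hidden* if none of its interior nodes is in $O$. For distinct $V,V'\in O$, write $V\leftrightarrow V'$ if some node outside $O$ has hidden paths to both. We say that $X$ has a *confounded child in $S$* if there are distinct nodes

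$$X=V_0\leftrightarrow V_1\leftrightarrow\dots\leftrightarrow V_m,\qquad m\ge 1,$$

and a hidden path from $X$ to $V_m$.

This is the criterion of Tian and Pearl (2002), applied to the latent projection of $G$ onto $O$. They show that $p_S^{do(X=x)}$ is identifiable from $p_{X,S}$ if and only if there is no such child. We use their theorem only to interpret our results.

## 3. Properties of the Mean Causal Information Gain

We first define the mean gain and relate it to mutual information. We then bound it from below, and finally compute its minimum on every graph.

### 3.1 Relabelling the Intervened Variable

**Definition 3 (Mean Causal Information Gain).** For an SCM $\mathcal C$ and a permutation $\sigma$ of $R_X$, let $\mathcal C^\sigma$ be the SCM in which every child of $X$ reads $\sigma(X)$ in place of $X$. The *mean gain* $\bar I_c(Y\mid Z)$ is the average of $I_c(Y\mid Z,do(X\sim X'))$ over the $k!$ models $\mathcal C^\sigma$. We write $\bar I_c(Y)$ when $Z$ is empty.

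Call a prior over tables *symmetric* if $\mathcal C^\sigma$ has the same law as $\mathcal C$ for every $\sigma$. For such a prior $\mathbb E I_c=\mathbb E\bar I_c$. Bounds on the mean gain are therefore also bounds on the expected gain under every symmetric prior.

**Example 4.** Let $U$ be a fair bit and $X:=U$. Let $Y:=0$ if $X=U$, and otherwise let $Y$ be uniform on $\{1,\dots,2^m\}$. Then $H(Y)=0$, while either intervention gives $Y$ the entropy $1+m/2$. The gain is $-1-m/2$ for every protocol, so it is unbounded below even for binary $X$. After the two labels are swapped, $H(Y)=m$ and the gain is $-1+m/2$. The mean gain is $-1$ for every $m$.

### 3.2 Alternative Views of the Mean Gain

Let $p^\sigma$ be the joint distribution of $\mathcal C^\sigma$. Let $q^j$ be the joint distribution when $X$ keeps its mechanism but its children read the constant $j$. This is the single-world distribution of Richardson and Robins (2013). It factorizes according to $G_{\underline X}$, and it agrees with $p^{do(X=j)}$ on the nodes other than $X$. Comparing products of tables gives

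$$p^\sigma(x,s)=q^{\sigma(x)}(x,s) \tag{1}$$

for every value $s$ of any set $S$ of other nodes.

Setting $X=j$ in $\mathcal C^\sigma$ acts on the other nodes as setting $X=\sigma(j)$ does in $\mathcal C$, and relabelling does not change $p_X$. Hence

$$\bar I_c(Y\mid Z)=\mathbb E_\sigma H_{p^\sigma}(Y\mid Z)-\frac1k\sum_jH_{q^j}(Y\mid Z). \tag{2}$$

In particular, the mean gain does not depend on the protocol. It also inherits the chain rule

$$\bar I_c(Y\cup Z)=\bar I_c(Z)+\bar I_c(Y\mid Z). \tag{3}$$

**Proposition 5 (Mean Gain as a Difference of Mutual Informations).**

$$\bar I_c(Y\mid Z)=\mathbb E_\sigma I_{p^\sigma}(X;Y\mid Z)-\frac1k\sum_jI_{q^j}(X;Y\mid Z).$$

*In particular, $|\bar I_c(Y\mid Z)|\le H(X)\le\log k$.*

The first term is the dependence that one observes. The second is the dependence that remains when $X$ is disconnected from its children.

**Remark 6 (Experiments and Observations).** Draw the tables $\Theta$ from a symmetric prior. By (1) and symmetry, $\mathbb E p_Y=\mathbb E q^j_Y$ for every $j$. Since $I(\Theta;Y)=H(\mathbb Ep_Y)-\mathbb EH(p_Y)$, and likewise after an intervention,

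$$\mathbb E\,\bar I_c(Y)=I_{do(X=j)}(\Theta;Y)-I(\Theta;Y).$$

The expected gain thus measures how much more one experimental sample of $Y$ reveals about the mechanisms than one observational sample does, in the sense of Lindley (1956).

### 3.3 Bounds on the Mean Gain

Let $N$ be the number of fixed points of a uniformly random permutation of $k$ objects, and put

$$\lambda_k:=\mathbb E[N\log N].$$

Since $\mathbb EN=1$ and $\mathbb EN^2=2$, Jensen's inequality for the size-biased law of $N$ gives $\lambda_k\le\log\mathbb EN^2=1$. The first values are $\lambda_2=1$, $\lambda_3=\frac12\log3$ and $\lambda_4=\frac56$. As $k\to\infty$, $N$ tends to a Poisson variable and $\lambda_k\to0.8272\ldots$

**Theorem 7 (Universal Lower Bound).** *For every SCM and every target $Y$,*

$$\bar I_c(Y)\ge-\lambda_k\ge-1.$$

Both terms in Proposition 5 can be of order $\log k$. The theorem says that, without conditioning, the second exceeds the first by at most one bit. The next result shows exactly when this loss occurs, and what conditioning changes.

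**Theorem 8 (Minimum of the Mean Conditional Gain).** *Fix $G$, $X$, $Y$, $Z$ and $k$. Over all SCMs on $G$ with $|R_X|=k$, the mean gain $\bar I_c(Y\mid Z)$ has the following minimum.*

| Case | $Z$ contains a descendant of $X$ | Further condition | Minimum |
|---|---|---|---|
| (a) | no | $X$ has no confounded child in $Y\cup Z$ | $0$ |
| (b) | no | $X$ has a confounded child in $Y\cup Z$ | $-\lambda_k$ |
| (c) | yes | $Z$ d-separates $X$ from $Y$ in $G_{\underline X}$ | $0$ |
| (d) | yes | $Z$ does not d-separate $X$ from $Y$ in $G_{\underline X}$ | $-\log k$ |

For empty $Z$, the mean gain is therefore non-negative in every SCM on $G$ exactly when the effect of $X$ on $Y$ is identifiable from $p_{X,Y}$. All other graphs share the same worst case, however large they are.

**Example 9.** On the graph with edges $U\to X\to Y$ and $U\to Y$, the minimum of $\bar I_c(Y)$ is $-\lambda_k$, while that of $\bar I_c(Y\mid U)$ is $0$. On the front-door graph, with edges $W\to X\to A\to B$ and $W\to B$, the minimum is $0$ for the target $\{A,B\}$ and $-\lambda_k$ for the target $B$. On the chain $Y\to X\to Z$, the minimum of $\bar I_c(Y\mid Z)$ is $-\log k$. In this last case the intervention destroys the evidence that $Z$ carried about $Y$, however the values are labelled.

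### 3.4 Data Processing on Average

**Corollary 10 (Mean Data Processing Inequality).** *Suppose that $Y$ d-separates $X$ from $Z$ in $G$, and that $Z$ contains a descendant of $X$. Over all SCMs on $G$ with $|R_X|=k$, the maximum of $\bar I_c(Z)-\bar I_c(Y)$ is $0$ if $X$ and $Y$ are d-separated in $G_{\underline X}$, and $\log k$ otherwise.*

The chain $X\to Y\to Z$ falls under the first case. In the counterexample of Simoes et al. (2024a), the gains of $Y$ and $Z$ are $\frac12$ and $1$. Swapping the labels turns them into $\frac32$ and $1$, so both means equal $1$.

## 4. Properties of the Expected Gain Under Row Priors

Common priors over causal models have more symmetry than relabelling requires. This extra symmetry removes the loss on more graphs, and it replaces the $\log k$ of Corollary 10 by a constant when $Y$ is a single node.

**Definition 11 (Row Prior).** A *row prior* on $G$ specifies for each node $V$ a range, a subset of *active* parents, and a probability measure $\mu_V$ on distributions over $R_V$. The table of $V$ has one row for each joint value of its active parents. All rows of all tables are independent, and those of $V$ have law $\mu_V$.

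Examples include the flat Dirichlet and BDeu priors (Heckerman et al., 1995) and uniformly random Boolean mechanisms (Kauffman, 1969). Row priors are symmetric, so $\mathbb EI_c=\mathbb E\bar I_c$ for every protocol.

### 4.1 Non-Negativity and Front-Door Cycles

**Definition 12 (Front-Door Cycle).** A *front-door cycle at $X$* is a cycle in the skeleton of $G$ with four consecutive nodes oriented as $W\to X\to A\to B$.

Equivalently, for some child $A$ of $X$, a parent of $X$ is connected to a child of $A$ in the skeleton of $G-\{X,A\}$. This takes one graph search per child to check.

**Theorem 13 (Non-Negativity Under Row Priors).** *For every $k\ge2$, the following are equivalent:*

1. *$\mathbb E\bar I_c(Y)\ge0$ for every target $Y$ and every row prior on $G$ with $|R_X|=k$.*
2. *$G$ has no front-door cycle at $X$.*

The confounded graph of Example 4 has no front-door cycle, so its loss disappears under every row prior. The smallest graph on which a loss survives is the front-door graph itself.

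### 4.2 Data Processing Up to a Constant

**Theorem 14 (Data Processing Under Row Priors).** *Suppose that a single node $Y$ d-separates $X$ from $Z$ in $G$, and that $Z$ contains a descendant of $X$. Under every row prior,*

$$\mathbb E\bar I_c(Z)\le\mathbb E\bar I_c(Y)+4+\lambda_k\le\mathbb E\bar I_c(Y)+5.$$

*If $G$ has no front-door cycle at $X$, then $\mathbb E\bar I_c(Z)\le\mathbb E\bar I_c(Y)$.*

Some slack is necessary in general. The proof of Theorem 13 gives the single node $B$ of the front-door graph a negative expected gain, while a constant child of $B$ would have gain zero.

## 5. Related Work

Our starting point is the failure of non-negativity and data processing found by Simoes et al. (2024a). Other causal analogues of mutual information, such as information flow (Ay and Polani, 2008) and causal strength (Janzing et al., 2013), are built from relative entropies. They are non-negative by construction, but they do not compare the uncertainty of the target before and after an intervention.

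The closest earlier statement linking a sign to identifiability is due to Tucci (2013). He considers the observational expectation of $\log[p(y\mid do(x))/p(y)]$ and states that it is non-negative in all models of a graph exactly when the effect is identifiable. That quantity differs from $I_c$ and involves no average over models. He also obtains negative values from modular addition, as we do in case (b) of Theorem 8. The factorization used in case (a) is that of Tian and Pearl (2002).

The idea of inserting a random group element between a cause and a mechanism comes from work on the independence of causal mechanisms. In the terminology of Besserve et al. (2018), the first term of (2) is an expected generic contrast. They compare such averages with the observed value of the contrast to assess a causal model, whereas we compare the average with the causal entropy.

Lemma 15 is a permutation counterpart of a theorem of Makarychev and Sviridenko (2018), which sharpens an inequality of de la Peña (1990). They show that a sum of independent non-negative variables is dominated in convex order by an independent Poisson(1) multiple of any sum with the same marginals. We borrow their reduction to mutually exclusive summands. Their bound does not extend to our dependent summands, since $\lambda_2$ and $\lambda_4$ exceed the Poisson value $0.8272\ldots$ That value is also known as the entropy lost by applying a large random function to a uniform input (Röck, 2008).

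## 6. Discussion and Conclusion

Large negative values of causal information gain depend on how the values of the cause are paired with their effects. Averaging over the pairing leaves a loss of at most one bit, and no loss when the effect is identifiable from the cause and the target. Conditioning on a descendant of the cause behaves differently and can cost $\log k$ bits under every pairing. These results give $I_c$ a guarantee for any analyst whose prior is symmetric. As Example 4 shows, they give no such guarantee for an individual model.

The constants in Section 3 are optimal, while Section 4 leaves three questions open. We do not claim that the constant in Theorem 14 is optimal. Theorem 13 treats all targets together, and we have no exact criterion for one fixed target. Finally, its counterexample has a very small loss and uses a specially chosen prior. We do not know whether the flat Dirichlet prior has negative expected gain on any graph.

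## Appendix A. Relating Relabelled and Post-Intervention Distributions

The two lemmas below are used for Theorems 7 and 14.

**Lemma 15 (Decoupling for Random Permutations).** *Let $F$ be a non-negative $k\times k$ matrix with column sums $t_j$. For every continuous convex $\varphi:[0,\infty)\to\mathbb R$,*

$$\mathbb E_\sigma\,\varphi\Big(\sum_xF(x,\sigma(x))\Big)\le\frac1k\sum_j\mathbb E\,\varphi(Nt_j).$$

**Proof.** The matrices with the given column sums form a product of simplices, and the left side is convex in $F$. We may therefore assume that $F$ is a vertex, so that each column $j$ has its whole mass in one row $r(j)$.

Suppose that $r$ is not a bijection. Then some row $a$ is assigned at least two columns, and some row $b$ is assigned none. Move one column $j$ from row $a$ to row $b$. To see the effect, pair each $\sigma$ with $\sigma\circ(a\ b)$.

If $j\notin\{\sigma(a),\sigma(b)\}$, neither sum in the pair changes. Otherwise write $\{\sigma(a),\sigma(b)\}=\{j,l\}$, put $v=F(a,l)$, and let $s$ be the contribution of the other rows. The two sums are $s+t_j$ and $s+v$ before the move, and $s$ and $s+t_j+v$ after it. By convexity,

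$$\varphi(s+t_j)+\varphi(s+v)\le\varphi(s)+\varphi(s+t_j+v).$$

The move thus does not decrease the left side, and it enlarges the image of $r$. After finitely many moves $r$ is a bijection. Permuting the rows leaves the expectation unchanged, so we may assume that $F$ is diagonal.

The sum is now $\sum_{j\in J}t_j$, where $J$ is the set of fixed points of $\sigma$. If $|J|=n\ge1$, Jensen's inequality gives

$$\varphi\Big(\sum_{j\in J}t_j\Big)\le\frac1n\sum_{j\in J}\varphi(nt_j).$$

Given $|J|=n$, the set $J$ is uniform among the sets of size $n$, so the right side has conditional expectation $\frac1k\sum_j\varphi(nt_j)$. For $n=0$, the left side and this last expression both equal $\varphi(0)$. Averaging over $n$ proves the lemma. ∎

**Lemma 16.** *Let $f$ be continuous on $[0,\infty)$, and suppose that both $f(t)$ and $t\log t-f(t)$ are convex. For every set $S$ of nodes other than $X$,*

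$$\mathbb E_\sigma\sum_sf(p^\sigma(s))\le\frac1k\sum_j\sum_sf(q^j(s))+\lambda_k.$$

**Proof.** Put $g(t)=t\log t-f(t)$. Since $\mathbb EN=1$, we have $\mathbb Eg(Nt)\ge g(t)$. Hence

$$\mathbb Ef(Nt)=t\log t+\lambda_kt-\mathbb Eg(Nt)\le f(t)+\lambda_kt.$$

Fix $s$ and apply Lemma 15 to $F(x,j)=q^j(x,s)$. The column sums are $q^j(s)$, and $\sum_xF(x,\sigma(x))=p^\sigma(s)$ by (1). Therefore

$$\mathbb E_\sigma f(p^\sigma(s))\le\frac1k\sum_j\big[f(q^j(s))+\lambda_kq^j(s)\big].$$

Summing over $s$ gives the claim. ∎

## Appendix B. Proofs for Results on the Mean Gain

**Proof of Proposition 5.** The marginal of $X$ is $p_X$ under every $p^\sigma$ and every $q^j$. By (1),

$$H_{p^\sigma}(Y\mid Z,X)=\sum_xp_X(x)\,H_{q^{\sigma(x)}}(Y\mid Z,X=x).$$

Each $\sigma(x)$ is uniform, so the average over $\sigma$ is $\frac1k\sum_jH_{q^j}(Y\mid Z,X)$. Subtracting this common value from both terms of (2) gives the identity. Each mutual information in it lies in $[0,H(X)]$. ∎

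**Proof of Theorem 7.** Apply Lemma 16 with $f(t)=t\log t$ and $S=Y$, and use (2). ∎

**Proof of Theorem 8.** The value $0$ is attained whenever the children of $X$ ignore it. In cases (a) and (b), neither relabelling nor intervening changes the law of $Z$. By (3), we then have $\bar I_c(Y\mid Z)=\bar I_c(S)$ with $S=Y\cup Z$. Put $O=S\cup\{X\}$.

*Case (a).* We may delete all nodes that are neither in $O$ nor ancestors of $O$. Let $Q$ be the $\leftrightarrow$-component of $X$ in $O$. Let $Q^+$ consist of $Q$ and the nodes outside $O$ that have a hidden path to $Q$.

Consider an edge $T\to V$ with $T\notin O$. We claim that $T\in Q^+$ if and only if $V\in Q^+$. If $V\in Q^+$, then clearly $T\in Q^+$. Conversely, let $T\in Q^+$. The node $V$ equals, or has a hidden path to, some $V'\in O$. Then $T$ has hidden paths both to $V'$ and to a node of $Q$. So $V'\in Q$, and $V\in Q^+$.

It follows that each variable outside $O$ occurs either only in the tables of $Q^+$ or only in the remaining tables. The table of $X$ belongs to the first group. The tables of its children belong to the second, since a child in $Q^+$ would give a confounded child in $S$. Summing out the variables outside $O$ therefore gives

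$$q^j(x,s)=u(x,s)\,w(j,s) \tag{4}$$

with $u,w\ge0$. Put $\bar u(s)=\sum_xu(x,s)$. If $\bar u(s)=0$, then $p^\sigma(s)$ and $q^j(s)$ all vanish. Otherwise (1) gives

$$p^\sigma(s)=\sum_x\frac{u(x,s)}{\bar u(s)}\,q^{\sigma(x)}(s). \tag{5}$$

The weights do not depend on $\sigma$. Apply Jensen's inequality to $-t\log t$, average over $\sigma$, and sum over $s$. This yields $\bar I_c(S)\ge0$.

*Case (b).* The lower bound is Theorem 7. For the construction, to *send* a value along a directed path means to give each interior node an extra coordinate that copies it, so that the last node can read it. Different messages use different coordinates. Nodes given no role are constant.

Take $V_0,\dots,V_m$ as in Definition 2. For each $i\ge1$, a node witnessing $V_{i-1}\leftrightarrow V_i$ draws an independent uniform $U_i\in\mathbb Z_k$ and sends it to both along hidden paths. Let $\xi$ be the value that the children of $X$ read, and send it along a hidden path to $V_m$. With arithmetic modulo $k$, set

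$$X:=U_1,\qquad V_i:=U_{i+1}-U_i\quad(1\le i<m),\qquad V_m:=\xi-U_m.$$

Under an intervention $\xi$ is constant, so $(V_1,\dots,V_m)$ is uniform and has entropy $m\log k$. In $\mathcal C^\sigma$, the vector $(V_1,\dots,V_{m-1})$ is uniform and independent of $U_1$, and $V_1+\dots+V_m=\sigma(U_1)-U_1$. Hence

$$\bar I_c(S)=\mathbb E_\sigma H(\sigma(U_1)-U_1)-\log k.$$

For $c\in\mathbb Z_k$, let $N_c$ count the solutions of $\sigma(x)-x=c$. Each $N_c$ has the law of $N$, because $x\mapsto\sigma(x)-c$ is a uniform permutation. Thus

$$\mathbb E_\sigma H(\sigma(U_1)-U_1)=-\sum_c\mathbb E\Big[\frac{N_c}k\log\frac{N_c}k\Big]=\log k-\lambda_k,$$

and $\bar I_c(S)=-\lambda_k$.

*Case (c).* Each $q^j$ factorizes according to $G_{\underline X}$. The second term in Proposition 5 therefore vanishes, and the first is non-negative.

*Case (d).* The lower bound is in Proposition 5. Take a path in $G_{\underline X}$ from $X$ to a node $Y_0\in Y$ that is open given $Z$ and meets $Y$ only at its end. Its colliders $C_1,\dots,C_{m-1}$ divide it into $m$ segments. Each segment has a source from which directed paths lead to its two ends. The last source may be $Y_0$ itself. The first is not $X$, which has no outgoing edges in $G_{\underline X}$.

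The $i$-th source draws an independent uniform $U_i\in\mathbb Z_k$ and sends it along its segment. Set $X:=U_1$, and let $Y_0$ store $U_m$. Let $C_i$ store $U_{i+1}-U_i$. If $C_i\notin Z$, it sends this difference along a directed path of $G_{\underline X}$ to a node of $Z$, which stores it. Such a path exists because the original path is open, and it cannot pass through $X$. Finally, send $\xi$ along a directed path of $G$ to a node of $Z$, which stores it.

Apart from $X$ and $Y_0$, only interior non-colliders of the original path store an individual $U_i$. These lie outside $Y\cup Z$. So $Z$ carries exactly $\xi$ and the differences, and $Y$ adds exactly $U_m$. In $\mathcal C^\sigma$ we have $\xi=\sigma(U_1)$, so $H(Y\mid Z)=0$. Under an intervention $\xi$ is constant and $U_m$ is independent of the differences, so $H(Y\mid Z)=\log k$. The mean gain is $-\log k$. ∎

**Proof of Corollary 10.** The set $Y$ d-separates $X$ from $Z$ in $G$, and hence also in $G_{\underline X}$. Proposition 5 gives $\bar I_c(Z\mid Y)=0$. Applying (3) in both orders yields

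$$\bar I_c(Y)-\bar I_c(Z)=\bar I_c(Y\mid Z).$$

In $G_{\underline X}$ we have $X\perp Z\mid Y$. By the graphoid axioms, each of $X\perp Y\mid Z$ and $X\perp Y$ is then equivalent to $X\perp Y\cup Z$. Cases (c) and (d) of Theorem 8 finish the proof. ∎

## Appendix C. Proofs for Results on Row Priors

Under a row prior, the law of the random distribution $q^j$ does not depend on $j$.

**Lemma 17.** *Suppose that $G$ has no front-door cycle at $X$. Under every row prior, $\mathbb EH(p_Y)\ge\mathbb EH(q_Y^j)$. If $Y$ is a single node, then $\mathbb E\Phi(p_Y)\ge\mathbb E\Phi(q^j_Y)$ for every continuous concave $\Phi$.*

**Proof.** Deleting edges or nodes creates no front-door cycle, so we may assume that all edges are active. For the second claim we also delete every node other than $Y$ and its ancestors. If this deletes $X$, there is nothing to prove.

We use induction on the number of children of $X$. Let $K$ be the union of the components of the skeleton of $G-X$ that contain a parent of $X$.

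*Suppose that no child of $X$ lies in $K$.* This covers the base case. The variables of $K$ occur only in the tables of $K\cup\{X\}$, and these tables involve no variable outside $K\cup\{X\}$. So (4) and (5) hold with $S=Y$. Jensen's inequality and the symmetry of the prior give the first claim. For the second claim, $Y$ is a descendant of $X$, so $Y\notin K$. The weights in (5) are then the same for all $y$, and Jensen's inequality applies to $\Phi$.

*Suppose that some child of $X$ lies in $K$.* Choose such a child $A$ at the greatest distance from the set of parents of $X$ in the skeleton of $G-X$. Let $L$ be the union of the components of the skeleton of $G-\{X,A\}$ that contain a child of $A$.

Since there is no front-door cycle, $L$ contains no parent of $X$. Hence every path in $G-X$ from a parent of $X$ to $L$ passes through $A$. A child of $X$ in $L$ would therefore lie in $K$ at a greater distance than $A$. So $L$ contains no neighbour of $X$.

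The tables of $L$ thus involve only $L\cup\{A\}$, while the tables of nodes outside $L\cup\{A\}$ involve neither $L$ nor $A$. Let $D$ be the set of parents of $A$ other than $X$. For fixed $y$, sum each of these two groups of tables over the values consistent with $y$ and $d$. This gives

$$p(y)=\sum_{x,d,a}u_y(x,d)\,\theta_A(a\mid x,d)\,w_y(d,a).$$

Here $w_y$ comes from the tables of $L$ and includes the constraint that $a$ agrees with $y$ if $A\in Y$. Both $u_y$ and $w_y$ are non-negative and do not depend on $\theta_A$.

Put $\bar u_y(d)=\sum_xu_y(x,d)$. For a function $g:R_D\to R_X$, define

$$p_g(y)=\sum_{d,a}\bar u_y(d)\,\theta_A(a\mid g(d),d)\,w_y(d,a).$$

Then $p(y)$ is the average of $p_g(y)$ when the values $g(d)$ are drawn independently from $u_y(\cdot,d)/\bar u_y(d)$, and chosen arbitrarily where $\bar u_y(d)=0$.

Condition on all tables other than $\theta_A$. Since the rows of $\theta_A$ are i.i.d., every vector $p_g$ has the same law as the vector $p'_Y$ obtained from the constant function $g\equiv j$. Jensen's inequality for $-t\log t$, applied to each $y$, gives $\mathbb EH(p_Y)\ge\mathbb EH(p'_Y)$. For the second claim, $Y$ is $A$ or a descendant of $A$, so $Y\in L\cup\{A\}$. Then $u_y$ does not depend on $y$, and Jensen's inequality gives $\mathbb E\Phi(p_Y)\ge\mathbb E\Phi(p'_Y)$.

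The vector $p'_Y$ is the distribution of $Y$ when $A$ reads $j$ in place of $X$. This model follows a row prior on $G$ without the edge $X\to A$, and it has the same $q^j$. The induction hypothesis completes the proof. ∎

**Proof of Theorem 13.** Lemma 17 shows that statement 2 implies statement 1. For the converse, take a front-door cycle. Make only its edges active, and make all nodes outside it constant.

Walk around the cycle, starting with $X\to A\to B$. Colliders and sources alternate. Name them in order

$$C_0,\ T_1,\ C_1,\ T_2,\ \dots,\ C_r,\ T_{r+1},\qquad r\ge0.$$

For $i\ge1$, directed paths lead from $T_i$ and $T_{i+1}$ to $C_i$. One directed path leads from $T_1$ to $C_0$, and another from $T_{r+1}$ through $X$ and $A$ to $C_0$. The target is $Y=\{C_0,\dots,C_r\}$. Call the nodes of the cycle other than $X$, $A$, the sources and the colliders *relays*.

*Step 1: an idealized prior.* Assume for now that the relays copy their inputs and that $X=T_{r+1}$. For parameters $\varepsilon$, $n$ and $M$, choose the other tables as follows.

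- The source $T_{r+1}$ takes the values $0,1$ with probabilities $1-\varepsilon,\varepsilon$. The other sources are uniform on $n$ values.
- For $i\ge1$, $C_i$ is a uniformly random function of $(T_i,T_{i+1})$ into a set of size $M$.
- Each row of $A$ is $\alpha=(\frac12,\frac12,0)$ or $\beta=(\frac8{10},\frac1{10},\frac1{10})$, with equal probability.
- $C_0$ is a uniformly random function of $(A,T_1)$ into $\{0,1\}$.

Write $T=(T_1,\dots,T_{r+1})$. For a non-empty set $\Omega$ of its values, let

$$\gamma(\Omega)=\mathbb E\big[H_p(C_0\mid T\in\Omega)-H_{q^j}(C_0\mid T\in\Omega)\big],$$

where the expectation is over the tables of $A$ and $C_0$. Then $|\gamma(\Omega)|\le1$, and $\gamma(\Omega)=0$ if the last coordinate is constant on $\Omega$.

The intervention does not affect $C_1,\dots,C_r$. By the chain rule, the expected gain is therefore $\mathbb E\gamma(\Omega_t)$, where $t\sim p_T$ and $\Omega_t$ is the set of values of $T$ that produce the same $C_1,\dots,C_r$ as $t$.

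*Step 2: two points that differ in every coordinate.* Let $\Omega$ consist of two such points. For $\rho\in\{\alpha,\beta\}$, let $\nu_\rho$ be the law of $\sum_a\rho(a)b_a$, where the $b_a$ are independent fair bits. Given $T\in\Omega$, the probability that $C_0=1$ has the form $(1-\varepsilon)s+\varepsilon s'$.

The two points have different values of $T_1$. So $s$ and $s'$ are independent given the rows of $A$, and each has the law $\nu_\rho$ of the row it uses. Without intervention they use two independent rows, and under an intervention they use the same row. With $\Delta=\nu_\alpha-\nu_\beta$ and $h$ the binary entropy, it follows that

$$\gamma(\Omega)=\gamma_0:=-\frac14\iint h\big((1-\varepsilon)s+\varepsilon s'\big)\,d\Delta(s')\,d\Delta(s).$$

The signed measure $\Delta$ has finite support, is invariant under $s\mapsto1-s$, and integrates affine functions to zero. For $0<s<1$, the inner integral is thus $O(\varepsilon^2)$. For $s=0$, we have

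$$h(\varepsilon s')=-\varepsilon s'\log s'+\varepsilon s'\log(e/\varepsilon)+O(\varepsilon^2),$$

so the inner integral is $\frac\varepsilon2\int h\,d\Delta+O(\varepsilon^2)$. By symmetry the same holds for $s=1$. Moreover, $\Delta(\{0\})=\Delta(\{1\})=\frac14-\frac18=\frac18$, and

$$\int h\,d\Delta=\tfrac12-\tfrac12h(0.1)-\tfrac14h(0.2)>0.08.$$

Hence $\gamma_0=-\frac\varepsilon{32}\int h\,d\Delta+O(\varepsilon^2)$. Fix $\varepsilon$ so small that $\gamma_0<0$. For $r=0$, the expected gain of the idealized prior is $\gamma_0$.

*Step 3: longer cycles.* Let $r\ge1$, put $\delta=n/M\le1$, and fix $t$. Call $t'\in\Omega_t$ a *rival* if $t'_{r+1}\ne t_{r+1}$. Call a rival *proper* if it differs from $t$ in every coordinate. A point $t'$ belongs to $\Omega_t$ with probability $M^{-\ell}$, where $\ell$ counts the indices $i\le r$ with $(t'_i,t'_{i+1})\ne(t_i,t_{i+1})$. The expected number of proper rivals is therefore $\pi=((n-1)/M)^r$.

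Suppose that $t'$ differs from $t$ in the last coordinate and in exactly $m<r$ others. Then $\ell\ge m+1$, because those $m$ indices count, and so does the largest index at which $t$ and $t'$ agree. The expected number of improper rivals is thus at most

$$\sum_{m<r}\binom rmn^mM^{-m-1}\le2^r/M.$$

Now condition on a given $t'$ being a proper rival, and consider a third point $t''$. Record for each coordinate whether $t''$ agrees with $t$, with $t'$, or with neither. There are at most $3^{r+1}$ patterns, and a pattern with $m$ entries "neither" contains at most $n^m$ points.

For each such point, at least $\max(m,1)$ of the pairs $(t''_i,t''_{i+1})$ differ from the corresponding pairs of both $t$ and $t'$. Indeed, each "neither" occurs at an index $i\le r$ and gives such a pair. If $m=0$, then $t''$ switches between $t$ and $t'$ somewhere, which also gives one. So the conditional probability that $\Omega_t$ contains a third point is at most $\tau:=3^{r+1}\delta$.

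Thus $\Omega_t$ consists of $t$ and one proper rival with probability at least $\pi(1-\tau)$. It contains a proper rival and a third point with probability at most $\pi\tau$. If it contains no rival, then $\gamma(\Omega_t)=0$. Consequently

$$\mathbb E\gamma(\Omega_t)\le\pi\big[(1-\tau)\gamma_0+\tau\big]+2^r/M.$$

Fix $\delta$, the reciprocal of an integer, so small that the bracket is negative. As $n\to\infty$, we have $\pi\to\delta^r$ and $2^r/M\to0$. For large $n$ the idealized prior therefore has an expected gain $\gamma^*<0$.

*Step 4: passing to a row prior.* Let $X$ and each relay be a uniformly random function of its active parent. Choose the ranges of the relays successively, so large that all relay functions are injective with probability at least $1-\eta$. The prior is now a row prior, and $R_Y$ does not depend on $\eta$.

Condition on injective relay functions. These only rename the inputs of tables with i.i.d. rows, so they may be treated as copies. With probability $1/k$, the node $X$ takes the same value for both values of $T_{r+1}$. Observation then coincides with an intervention, and the expected gain is zero. Otherwise $X$ is a renamed copy of $T_{r+1}$, and the expected gain is $\gamma^*$, where $\gamma^*=\gamma_0$ if $r=0$. Since the gain never exceeds $\log|R_Y|$,

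$$\mathbb E\bar I_c(Y)\le(1-\eta)(1-1/k)\,\gamma^*+\eta\log|R_Y|.$$

This is negative for small $\eta$. ∎

For Theorem 14 we approximate the entropy change across a channel by a sum to which Lemma 16 applies. We write $v\kappa$ for the output distribution of a channel $\kappa$ with input distribution $v$.

**Lemma 18.** *Let $\kappa$ be a channel from $R_Y$ to $R_Z$, and put $\Phi(v)=H(v)-H(v\kappa)$. Let the $\theta_d$ be i.i.d. random distributions on $R_Y$. For a finite probability vector $r$, put $\Psi(r)=\mathbb E\Phi(\sum_dr_d\theta_d)$. Then there are a constant $c$ and a function $f$ satisfying the hypotheses of Lemma 16 such that, for every $r$,*

$$\Big|\Psi(r)-c+\sum_df(r_d)\Big|\le2.$$

**Proof.** We work in nats, in which the required bound is $2\ln2$. Put $\psi(t)=(1+t)\ln(1+t)-t$. Let the $\xi_d$ be independent, bounded and non-negative, with sum $\xi$ and $\mathbb E\xi=1$. We claim that

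$$1-2\ln2\le\mathbb E[\xi\ln \xi]-\sum_d\mathbb E\psi(\xi_d)\le1. \tag{6}$$

For the upper bound, Jensen's inequality conditional on $\xi_d$ gives

$$\mathbb E[\xi_d\ln \xi]\le\mathbb E[\xi_d\ln(1+\xi_d)]\le\mathbb E\psi(\xi_d)+\mathbb E\xi_d,$$

and we sum over $d$. For the lower bound, $\psi$ is convex with $\psi(0)=0$, so $\sum_d\psi(\xi_d)\le\psi(\xi)$. The function $\psi(t)-t\ln t$ is concave, so $\mathbb E[\psi(\xi)-\xi\ln \xi]\le\psi(1)=2\ln2-1$. This proves (6).

Let $\theta$ have the common law of the $\theta_d$, and put $m=\mathbb E\theta$. Discard the values $y$ with $m(y)=0$ and the values $z$ with $(m\kappa)(z)=0$. Draw $(y,z)$ from $m(y)\kappa(z\mid y)$, independently of $\theta$, and define the bounded variables

$$\rho=\frac{\theta(y)}{m(y)},\qquad\rho'=\frac{(\theta\kappa)(z)}{(m\kappa)(z)}=\mathbb E[\rho\mid\theta,z].$$

For $v=\sum_dr_d\theta_d$ we have

$$\mathbb EH(v)=H(m)-\sum_ym(y)\,\mathbb E\Big[\frac{v(y)}{m(y)}\ln\frac{v(y)}{m(y)}\Big].$$

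Apply (6) for each $y$ with $\xi_d=r_d\theta_d(y)/m(y)$, and argue in the same way for $v\kappa$. We obtain

$$\mathbb EH(v)=H(m)-\sum_d\mathbb E\psi(r_d\rho)-e_1,\qquad \mathbb EH(v\kappa)=H(m\kappa)-\sum_d\mathbb E\psi(r_d\rho')-e_2,$$

with $e_1,e_2\in[1-2\ln2,\,1]$. The required bound follows with $c=\Phi(m)$ and $f(t)=\mathbb E\psi(t\rho)-\mathbb E\psi(t\rho')$.

Finally, for $t>0$,

$$f''(t)=\mathbb E\frac{\rho^2}{1+t\rho}-\mathbb E\frac{\rho'^2}{1+t\rho'}.$$

The function $s\mapsto s^2/(1+ts)$ is convex on $[0,\infty)$, so conditional Jensen gives $f''(t)\ge0$. Also $f''(t)\le\mathbb E\rho/t=1/t$. Hence both $f(t)$ and $t\ln t-f(t)$ are convex. ∎

**Proof of Theorem 14.** Keep only $X$, $Y$, $Z$ and their ancestors. A directed path from $X$ to $Z$ must pass through $Y$, so $X$ is an ancestor of $Y$. Remove $Y$ from the moral graph, let $K$ be the component of $X$, and let $L$ be the union of the other components. By d-separation, $Z\subseteq L$.

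The set $K$ contains a parent of $Y$. It therefore contains all parents of $Y$, which are adjacent in the moral graph, and hence all proper ancestors of $Y$. The tables of $L$ involve only $L\cup\{Y\}$, and the other tables do not involve $L$. So $Z$ is obtained from $Y$ by a channel $\kappa$ that is determined by the tables of $L$ and is unaffected by the intervention. The distributions $p_Y$ and $q^j_Y$ are determined by the other tables.

Condition on the tables of $L$, and put $\Phi(v)=H(v)-H(v\kappa)$. Then

$$\mathbb E\bar I_c(Y)-\mathbb E\bar I_c(Z)=\mathbb E\Phi(p_Y)-\mathbb E\Phi(q^j_Y). \tag{7}$$

Under the joint distribution $v(y)\kappa(z\mid y)$, we have $\Phi(v)=H(Y\mid Z)-H(Z\mid Y)$. The first term is concave in $v$ and the second is linear, so $\Phi$ is concave. If $G$ has no front-door cycle at $X$, Lemma 17 shows that (7) is non-negative.

For a general graph, let $D$ be the set of active parents of $Y$ other than $X$. Define $\Psi$ as in Lemma 18, with rows of law $\mu_Y$. The table of $Y$ is independent of the distribution of its parents, so

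$$\mathbb E\Phi(q^j_Y)=\mathbb E\Psi(q^j_D).$$

If $X$ is not an active parent of $Y$, then likewise $\mathbb E\Phi(p_Y)=\mathbb E\Psi(p_D)$. If it is, then $p_Y$ is the average of $\sum_dp(d)\,\theta_Y(\cdot\mid g(d),d)$ over functions $g$ whose values are drawn independently from $p_{X\mid D=d}$. For each fixed $g$, the rows used are i.i.d. with law $\mu_Y$. By concavity, in both cases

$$\mathbb E\Phi(p_Y)\ge\mathbb E\Psi(p_D).$$

Now use Lemma 18, then Lemma 16 with the symmetry of the prior, and then Lemma 18 again:

$$\begin{aligned}
\mathbb E\Psi(p_D)&\ge c-2-\mathbb E\sum_df(p(d))\\
&\ge c-2-\lambda_k-\mathbb E\sum_df(q^j(d))\\
&\ge\mathbb E\Psi(q^j_D)-4-\lambda_k.
\end{aligned}$$

So (7) is at least $-4-\lambda_k$. Averaging over the tables of $L$ proves both claims. ∎
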